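\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}

\title{Small-time approximation of unitary operators by four phase kicks,
with application to bilinear Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CP} Chambrion and Pozzoli showed that any phase kick
$\psi\mapsto e^{i\varphi}\psi$ can be approximately applied to a rotating linear
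molecule in arbitrarily small time. We ask what a fixed number of such kicks can do.
On any closed connected Riemannian manifold, we prove that four kicks with
unrestricted smooth phases, separated by arbitrarily short free evolutions,
approximate every unitary operator in the strong topology. The number four is optimal
on the torus $\T^d$, where three kicks cannot approximate the transposition of two
Fourier modes. On the sphere $S^2$ the optimal number is three or four. As an
application, on any closed connected manifold we construct two smooth potentials of
interaction for which every unitary operator is approximated, in arbitrarily small
time, by controls of unrestricted amplitude with at most $23$ constant pieces.
\end{abstract}

\section{Introduction}

\subsection{The model}
Throughout the paper, $(M,g)$ is a smooth closed connected Riemannian manifold of
dimension $d\geq1$, and $\mu$ is its volume, normalized by $\mu(M)=1$. We write
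$\|\cdot\|$ for the norm of $L^2=L^2(M,\C)$ and for the operator norm, and
$\Delta,\nabla$ for the Laplace--Beltrami operator and the gradient. We fix
$V\in L^\infty(M,\R)$, set $H=-\Delta+V$, and consider the equation
\begin{equation}\label{eq:schro}
i\partial_t\psi=\Big(H+\sum_{j=1}^m u_j(t)W_j\Big)\psi .
\end{equation}
The potentials of interaction $W_j$ are real and bounded, and the real controls $u_j$
may be arbitrarily large. A linear molecule driven by three orthogonal electric fields
corresponds to the unit sphere $M=S^2\subset\R^3$ and to
\begin{equation}\label{eq:S2}
i\partial_t\psi=\big(-\Delta+u_1(t)x+u_2(t)y+u_3(t)z\big)\psi .
\end{equation}
For a molecule rotating in a plane, $M$ is the circle $\T^1=\R/2\pi\mathbb{Z}$.

We denote by $\cU$ the unitary group of $L^2$ with the strong operator topology, for
which products and inverses are continuous. To approximate $U\in\cU$ thus means to
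approximate its action on any given finite set of states at once.

\subsection{Small-time control by kicks}
We call \emph{kick} the multiplication by $e^{i\varphi}$, where $\varphi$ is a real
function on $M$. A short intense pulse in \eqref{eq:schro} approximates a kick with
$\varphi\in\mathrm{span}\{W_1,\dots,W_m\}$. Other kicks come from the strong limit
\begin{equation}\label{eq:CP}
\lim_{\delta\to0^+}e^{-i\delta^{-1/2}\varphi}\,e^{-i\delta H}\,e^{i\delta^{-1/2}\varphi}
=e^{-i|\nabla\varphi|^2},\qquad \varphi\in C^\infty(M,\R),
\end{equation}
due to Duca and Nersesyan \cite{DN} on $\T^d$ and to Chambrion and Pozzoli \cite{CP} on
closed manifolds. By iterating \eqref{eq:CP}, it is shown in \cite{CP} that
\eqref{eq:S2} can be steered arbitrarily fast from $\psi_0$ to any neighborhood of
$e^{i\varphi}\psi_0$, for every $\varphi$.

The left-hand side of \eqref{eq:CP} consists of two kicks and one short free
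evolution. Since all kicks are available, it is natural to ask for all the limits of
products of this kind, with a prescribed number of factors.

\begin{definition}
For $n\geq1$ and $\tau>0$, let $\cK_n(\tau)$ be the set of the operators
\[
e^{i\varphi_n}e^{-it_{n-1}H}e^{i\varphi_{n-1}}\cdots e^{-it_1H}e^{i\varphi_1},
\qquad \varphi_k\in C^\infty(M,\R),\quad t_k>0,\quad \textstyle\sum_k t_k<\tau .
\]
The set of operators \emph{reachable in small time with $n$ kicks} is
$\cK_n^{\st}=\bigcap_{\tau>0}\overline{\cK_n(\tau)}$, with closures taken in $\cU$.
\end{definition}

Beauchard and Pozzoli \cite{BP} proved, on $\T^d$ and $\R^d$, that kicks and short free
evolutions generate the changes of variables by compactly supported diffeomorphisms
isotopic to the identity. They deduced small-time approximate controllability between
arbitrary states. This has been extended to normal homogeneous spaces by Parada
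\cite{Parada}, and to all closed connected manifolds, with finitely many suitable
potentials, by Buffe, Duca and Parada \cite{BDP}; see \cite{Ner} for nonlinear
equations on the circle. The method of \cite{BP} relies on nested Trotter products, so
that the number of kicks diverges as the error tends to zero. The operators it produces
are changes of variables composed with kicks.

Similar products appear in optics, where kicks are called phase masks. With masks of
$N$ pixels separated by discrete Fourier transforms, $O(N)$ masks realize every
$N\times N$ unitary matrix (for $N$ even), and a count of parameters shows that this
order is necessary \cite{LLM,GQ}. The closest result with a bounded number of layers
that we know is due to Nehoran, Slote and Yuen \cite{NSY}, and concerns quantum
circuits. They encode $\C^N$ in a system of harmonic oscillators whose number grows
with $N$, apply three quadratic phases separated by Fourier transforms, and decode. In
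our setting the configuration space is fixed, there is no ancillary system, and any
encoding must itself be made of kicks.

\subsection{Main results}
We first show that four kicks are enough on every manifold.

\begin{theorem}\label{thm:four}
Let $M$ be a closed connected Riemannian manifold and $V\in L^\infty(M,\R)$. Then
$\cK_4^{\st}=\cU$. That is, for any $U\in\cU$, $\psi_1,\dots,\psi_k\in L^2$ and
$\epsilon,\tau>0$, there exist $\varphi_1,\dots,\varphi_4\in C^\infty(M,\R)$ and
$t_1,t_2,t_3>0$ with $t_1+t_2+t_3<\tau$ such that
\[
\big\|e^{i\varphi_4}e^{-it_3H}e^{i\varphi_3}e^{-it_2H}e^{i\varphi_2}e^{-it_1H}
e^{i\varphi_1}\psi_j-U\psi_j\big\|<\epsilon,\qquad j=1,\dots,k .
\]
\end{theorem}

In this generality, four cannot be replaced by three.

\begin{theorem}\label{thm:three}
Let $M=\T^1\times M'$ be a Riemannian product, where $M'$ may be a point (for instance,
$M=\T^d$). Let $\phi_n=e^{in\alpha}$, where $\alpha$ is the coordinate on $\T^1$. Let
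$U\in\cU$ exchange $\phi_0$ and $\phi_1$ and be the identity on their orthogonal
complement. Then, for any $\tau>0$ and $K\in\cK_3(\tau)$,
\[
\max_{|n|\leq4}\|K\phi_n-U\phi_n\|\geq\frac{\sqrt2}{16}-\tau\|V\|_{L^\infty}.
\]
In particular $\cK_3^{\st}\neq\cU$.
\end{theorem}

When $V=0$, this obstruction persists for arbitrarily long times. To describe what two
kicks can do, we view $L^\infty=L^\infty(M,\C)$ as an algebra of multiplication
operators and set
\[
\cN=\{U\in\cU\mid U L^\infty U^{-1}=L^\infty\}.
\]
This proper subgroup of $\cU$ contains all kicks and all unitary changes of variables.

\begin{theorem}\label{thm:two}
\begin{itemize}
\item[(a)] On any closed connected $M$, one has $\cN\subset\cK_2^{\st}$. Moreover, for
any $\psi_0,\psi_1\in L^2$ of norm one and any $\epsilon,\tau>0$, there exists
$K\in\cK_2(\tau)$ such that $\|K\psi_0-\psi_1\|<\epsilon$.
\item[(b)] If $M=S^2$ or $M=\T^d$, then $\cK_2^{\st}=\cN$.
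\end{itemize}
\end{theorem}

Part (a) replaces the Trotter products of \cite{BP} by a single free evolution. For the
molecule \eqref{eq:S2}, it says that two uses of the phase control of \cite{CP} already
connect any two states approximately. By part (b) and Theorem~\ref{thm:four}, the least
$n$ with $\cK_n^{\st}=\cU$ on $S^2$ is three or four. We do not decide between these
two values.

Finally, we turn the bound on the number of kicks into a bound on the number of
switchings, for suitably chosen potentials. Let $\cP_n(\tau)$ be the set of propagators
of \eqref{eq:schro} at times $T<\tau$, for controls made of at most $n$ constant pieces,
and let $\cP_n^{\st}=\bigcap_{\tau>0}\overline{\cP_n(\tau)}$.

\begin{theorem}\label{thm:switch}
Let $M$ be a closed connected Riemannian manifold.
\begin{itemize}
\item[(a)] There exists $W\in C^\infty(M,\R)$ such that system \eqref{eq:schro} with
$m=2$, $W_1=W$, $W_2=|\nabla W|^2$ satisfies $\cP_{23}^{\st}=\cU$ for every
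$V\in L^\infty(M,\R)$.
\item[(b)] For $W_1$ in a dense $G_\delta$ subset of $C^0(M,\R)$, system
\eqref{eq:schro} with $m=1$ satisfies $\cP_{7}^{\st}=\cU$ for every
$V\in L^\infty(M,\R)$.
\end{itemize}
\end{theorem}

\subsection{Structure of the paper}
Section~\ref{sec:two} studies two kicks and contains the proof of
Theorem~\ref{thm:two}(a). Theorems~\ref{thm:four}, \ref{thm:three} and~\ref{thm:switch}
are proved in Sections~\ref{sec:four}, \ref{sec:three} and~\ref{sec:switch}.
Section~\ref{sec:sphere} treats the sphere and proves Theorem~\ref{thm:two}(b).

\section{Small-time control with two kicks}\label{sec:two}
Any measurable real function is an almost everywhere limit of smooth ones, and the
corresponding kicks converge strongly by dominated convergence. We may therefore use
measurable phases in all our constructions, and smooth them at the end.

Let $F$ be a diffeomorphism between open subsets $O$ and $F(O)$ of $M$, and let $J_F>0$
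be its Jacobian with respect to $\mu$. We denote by
\[
F_*f=(J_F^{-1/2}f)\circ F^{-1}
\]
the induced unitary map from $L^2(O)$ to $L^2(F(O))$. Functions are extended by zero
outside their domain. We begin with a standard WKB limit.

\begin{lemma}\label{lem:wkb}
Let $P\in C^\infty(M,\R)$ and let $O\subset M$ be open. Let $(s,q)\mapsto(s,F_s(q))$ be
a diffeomorphism of $[0,1]\times O$ onto an open subset $\Omega$ of $[0,1]\times M$,
with $F_0(q)=q$. Let $(s,q)\mapsto S_s(q)$ be a smooth real function on $\Omega$ such
that
\begin{equation}\label{eq:HJ}
\partial_sF_s=(\nabla S_s)\circ F_s,\qquad 2\partial_sS_s+|\nabla S_s|^2+P=0 .
\end{equation}
Then, for any $f\in L^2(O)$,
\[
\lim_{h\to0^+}\Big\|\exp\Big(-\frac{ih}{2}\big(H+h^{-2}P\big)\Big)e^{iS_0/h}f
-e^{iS_1/h}(F_1)_*f\Big\|=0 .
\]
\end{lemma}

\begin{proof}
Both terms depend isometrically on $f$, so we may take $f\in C_c^\infty(O)$. Then
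$a_s=(F_s)_*f$ is smooth with compact support in $\Omega$. Since
$\partial_s\log J_{F_s}=(\Delta S_s)\circ F_s$, it solves
\[
\partial_sa_s+g(\nabla S_s,\nabla a_s)+\tfrac12(\Delta S_s)a_s=0 .
\]
Together with \eqref{eq:HJ}, this shows that $v_s=e^{iS_s/h}a_s$ satisfies
\[
i\partial_sv_s-\tfrac h2\big(H+h^{-2}P\big)v_s=-\tfrac h2\,e^{iS_s/h}Ha_s .
\]
By Duhamel's formula, the norm in the statement is at most
$\frac h2\sup_s\|Ha_s\|$.
\end{proof}

Next, we send a small neighborhood of one point to another point, with a prescribed
change of volume. The use of phase masks to realize such ray maps is classical in
optics \cite{Bryngdahl}. The Hessian comparison that excludes caustics below is taken
from optimal transport \cite{CMS}.

\begin{lemma}\label{lem:local}
Let $p\in M$, let $p'$ lie outside the cut locus of $p$, and let $\kappa>0$. There exist
an open set $O\ni p$, a diffeomorphism $F:O\to F(O)$ with $F(p)=p'$ and
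$J_F(p)=\kappa$, and smooth real functions $S$ on $O$ and $S'$ on $F(O)$, such that
\begin{equation}\label{eq:local}
\lim_{t\to0^+}\big\|e^{-itH}e^{iS/2t}f-e^{iS'/2t}F_*f\big\|=0
\qquad\text{for all }f\in L^2(O).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(s)=\exp_p(sv)$, $s\in[0,1]$, be the minimizing geodesic from $p$ to $p'$.
For $0<s\leq1$, the function $D_s=\dist(\cdot,\gamma(s))^2/2s$ is smooth near $p$, and
$\nabla D_s(p)=-v$. By the triangle and Cauchy--Schwarz inequalities,
\[
\dist(q,p')^2\leq\big(\dist(q,\gamma(s))+(1-s)|v|\big)^2
\leq\frac{\dist(q,\gamma(s))^2}{s}+(1-s)|v|^2,
\]
with equality at $q=p$. So $D_s-D_1$ is minimal at $p$, and $\Hess_p(D_s-D_1)\geq0$.

For $\lambda>0$ and $q$ near $p$, set
\[
S(q)=-D_1(q)+\tfrac\lambda2\dist(q,p)^2,\qquad F_s(q)=\exp_q\big(s\nabla S(q)\big).
\]
Then $F_s(p)=\gamma(s)$. The vector fields $s\nabla S$ and $-s\nabla D_s$ agree at $p$,
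and the map $q\mapsto\exp_q(-s\nabla D_s(q))$ is constant near $p$, equal to
$\gamma(s)$. Subtracting its differential from that of $F_s$ gives
\[
d_pF_s=s\,(d_{sv}\exp_p)\circ\big(\Hess_p(D_s-D_1)+\lambda I\big),\qquad 0<s\leq1 .
\]
There is no point conjugate to $p$ on $\gamma$, and $F_0$ is the identity. Hence
$d_pF_s$ is invertible for all $s\in[0,1]$. Moreover
$J_{F_1}(p)=\lambda^d|\det d_v\exp_p|$, which equals $\kappa$ for a suitable $\lambda$.

The map $(s,q)\mapsto(s,F_s(q))$ is injective on the compact set $[0,1]\times\{p\}$ and
has an invertible differential there. It is therefore a diffeomorphism on
$[0,1]\times O$ if $O$ is small enough. By the method of characteristics, the formula
$S_s(F_s(q))=S(q)+\frac s2|\nabla S(q)|^2$ defines a solution of \eqref{eq:HJ} with
$P=0$. We conclude by Lemma~\ref{lem:wkb}, with $h=2t$, $F=F_1$ and $S'=S_1$.
\end{proof}

We now assemble these local maps. Two functions are called \emph{disjoint} if their
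product vanishes almost everywhere.

\begin{lemma}\label{lem:two}
Let $(f_1,\dots,f_n)$ and $(f_1',\dots,f_n')$ be two families, each consisting of
pairwise disjoint functions of norm one. For any $\epsilon>0$ and any sufficiently
small $t>0$, there exist phases $\varphi,\varphi'$ such that
\[
\|e^{i\varphi'}e^{-itH}e^{i\varphi}f_j-f'_j\|<\epsilon,\qquad j=1,\dots,n .
\]
\end{lemma}

\begin{proof}
The $j$-th error equals $\|e^{-itH}e^{i\varphi}f_j-e^{-i\varphi'}f_j'\|$. It involves
$\varphi$ only on $\{f_j\neq0\}$ and $\varphi'$ only on $\{f_j'\neq0\}$, so it suffices
to treat one pair $(f,f')$. Absorbing their arguments in the phases, we may assume that
$f,f'\geq0$.

Fix $\eta\in(0,1)$. We call \emph{patch} a pair $(A,F)$, where $F:O\to F(O)$ is a
diffeomorphism satisfying \eqref{eq:local} for some $S,S'$, and $A\subset O\cap\{f>0\}$
is a set of positive measure on which
\begin{equation}\label{eq:patch}
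\big|J_F^{1/2}\,(f'\circ F)-f\big|\leq\eta f .
\end{equation}
For a patch, $F(A)\subset\{f'>0\}$ and
$\|F_*(f\one_A)-f'\one_{F(A)}\|\leq\eta\|f\one_A\|$. By Zorn's lemma, there is a maximal
family of patches $(A_i,F_i)$ such that the $A_i$ are pairwise disjoint and the
$B_i=F_i(A_i)$ are pairwise disjoint. It is at most countable. We claim that one of the
sets
\[
A^*=\{f>0\}\setminus\textstyle\bigcup_iA_i,\qquad B^*=\{f'>0\}\setminus\bigcup_iB_i
\]
has measure zero.

Suppose not. Choose a density point $p\in A^*$ of $A^*$ at which $f$ is approximately
continuous. Choose $p'\in B^*$ in the same way for $f'$, outside the cut locus of $p$,
which has measure zero. Apply Lemma~\ref{lem:local} with $\kappa=f(p)^2/f'(p')^2$.
Diffeomorphisms preserve density points. Hence the set of points of
$A^*\cap F^{-1}(B^*)$ at which \eqref{eq:patch} holds has density one at $p$. This gives
a new patch and contradicts maximality, proving the claim.

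By disjointness,
\[
\Big\|\sum_i(F_i)_*(f\one_{A_i})-f'\one_{\bigcup B_i}\Big\|\leq\eta,
\]
and the same holds for any subfamily. So $\|f\one_{\bigcup A_i}\|$ and
$\|f'\one_{\bigcup B_i}\|$ differ by at most $\eta$. One of them equals $1$, and thus
both are at least $1-\eta$. Since $1-(1-\eta)^2<2\eta$, we can pass to a finite
subfamily for which
\[
\|f-f\one_{\bigcup A_i}\|\leq\sqrt{2\eta},\qquad
\|f'-f'\one_{\bigcup B_i}\|\leq\sqrt{2\eta}.
\]
Set $\varphi=S_i/2t$ on $A_i$ and $\varphi'=-S_i'/2t$ on $B_i$, and let both vanish
elsewhere. By \eqref{eq:local},
\[
\limsup_{t\to0^+}\|e^{i\varphi'}e^{-itH}e^{i\varphi}f-f'\|\leq\eta+2\sqrt{2\eta},
\]
which is less than $\epsilon$ if $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(a)]
The second assertion is Lemma~\ref{lem:two} with $n=1$. Let $U\in\cN$, and let $(Q_j)$
be a finite partition of $M$ into sets of positive measure. The operators
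$U\one_{Q_j}U^{-1}$ are mutually orthogonal projections in $L^\infty$, so the images
under $U$ of the functions $\one_{Q_j}$ are pairwise disjoint. By Lemma~\ref{lem:two},
elements of $\cK_2(\tau)$ approximate $U$ on the span of the $\one_{Q_j}$. Since step
functions are dense, $U\in\cK_2^{\st}$.
\end{proof}

\section{Proof of Theorem \ref{thm:four}}\label{sec:four}
Two kicks can rearrange the points of $M$. We use one more kick to bring the states
into a form on which every unitary matrix acts approximately as a rearrangement, and a
last kick to bring them back. This form is a Gaussian vector, regarded as a random
variable on $(M,\mu)$. The idea of a Gaussian encoding is borrowed from \cite{NSY}. We
produce it with a single kick, by a random phase argument in the spirit of Salem and
Zygmund \cite{SZ}.

Let $Q_1,\dots,Q_N$ be a partition of $M$ into sets of positive measure, and set
$e_j=\mu(Q_j)^{-1/2}\one_{Q_j}$. Let $\nu$ be the Gaussian measure on $\C^N$ with
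density $\pi^{-N}e^{-|z|^2}$. The \emph{law} of a map $G:M\to\C^N$ is the image of $\mu$
under $G$.

\begin{lemma}\label{lem:gauss}
For any $\tau>0$, there exist times $t_R\in(0,\tau)$ and phases $\varphi_R$,
$R\in\mathbb{N}$, such that the law of
\[
G^R=\big(e^{-it_RH}e^{i\varphi_R}e_j\big)_{j=1,\dots,N}
\]
converges weakly to $\nu$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Split each $Q_j$ into $R$ sets $Q_{jr}$ of equal measure, with normalized indicator
functions $e_{jr}$, so that $e_j=R^{-1/2}\sum_re_{jr}$. Apply Lemma~\ref{lem:two}
separately to each pair $(e_{jr},1)$, with a common time $t_R<\tau$. We obtain phases
$\varphi_{jr}$ and functions $w_{jr}$ of modulus one such that
\[
\|e^{-it_RH}e^{i\varphi_{jr}}e_{jr}-w_{jr}\|\leq1/R .
\]
The functions $e^{-it_RH}e^{i\varphi_{jr}}e_{jr}$ are orthonormal, and therefore
\begin{equation}\label{eq:orth}
|\langle w_{jr},w_{js}\rangle|\leq2/R\qquad\text{for }r\neq s .
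\end{equation}
We take $\varphi_R=\varphi_{jr}+\theta_{jr}$ on $Q_{jr}$, with constants $\theta_{jr}$
to be chosen. For any choice,
\[
\|G^R_j-Z_j^R\|\leq R^{-1/2},\qquad\text{where }
Z^R_j=R^{-1/2}\sum_{r=1}^Re^{i\theta_{jr}}w_{jr}.
\]
By L\'evy's theorem, it is enough to choose the constants so that
\[
\Psi_R(\zeta)=\int_M\exp\Big(i\re\sum_j\overline{\zeta_j}Z_j^R\Big)d\mu
\longrightarrow e^{-|\zeta|^2/4}\qquad\text{for all }\zeta\in\C^N .
\]

Let the $\theta_{jr}$ be independent and uniformly distributed in $[0,2\pi]$. For one
such angle and $\xi\in\C$, one has
$\mathbb{E}\exp(i\re(e^{i\theta}\xi))=e^{-|\xi|^2/4}+O(|\xi|^4)$. Hence, for fixed $N$
and uniformly bounded numbers $\xi_{jr}$,
\[
\mathbb{E}\exp\Big(iR^{-1/2}\re\sum_{j,r}e^{i\theta_{jr}}\xi_{jr}\Big)
=\exp\Big(-\frac1{4R}\sum_{j,r}|\xi_{jr}|^2\Big)+O(1/R).
\]
Fix $\zeta$. We use this formula first with $\xi_{jr}=\overline{\zeta_j}w_{jr}(q)$, and
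then with $\xi_{jr}=\overline{\zeta_j}(w_{jr}(q)-w_{jr}(q'))$. This gives
\begin{align*}
\mathbb{E}\Psi_R(\zeta)&=e^{-|\zeta|^2/4}+O(1/R),\\
\mathbb{E}|\Psi_R(\zeta)|^2&=\iint\exp\Big(-\frac12\sum_j|\zeta_j|^2
\big(1-\re k_j(q,q')\big)\Big)d\mu(q)\,d\mu(q')+O(1/R),
\end{align*}
where $k_j(q,q')=R^{-1}\sum_rw_{jr}(q)\overline{w_{jr}(q')}$. We have $|k_j|\leq1$ and,
by \eqref{eq:orth},
\[
\iint|k_j|^2\,d\mu\,d\mu=\frac1{R^2}\sum_{r,s}|\langle w_{jr},w_{js}\rangle|^2
\leq\frac1R+\frac4{R^2}.
\]
Thus $\mathbb{E}|\Psi_R(\zeta)|^2\to e^{-|\zeta|^2/2}$, and so
$\mathbb{E}|\Psi_R(\zeta)-e^{-|\zeta|^2/4}|^2\to0$. By dominated convergence,
\[
\mathbb{E}\int_{\C^N}\big|\Psi_R(\zeta)-e^{-|\zeta|^2/4}\big|^2d\nu(\zeta)\to0 .
\]
For each $R$, choose constants $\theta_{jr}$ for which this integral does not exceed its
expectation. The functions $\Psi_R$ are uniformly Lipschitz, because $\|Z_j^R\|\leq2$.
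Since $\nu$ has a positive density, their convergence in $L^2(\nu)$ implies pointwise
convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
We may assume that $\psi_1,\dots,\psi_k$ are orthonormal. By density and the
Gram--Schmidt procedure, $(\psi_j)$ and $(U\psi_j)$ can be approximated by two
orthonormal families of step functions. For a suitable partition, both families lie in
$\mathrm{span}\{e_1,\dots,e_N\}$, and a unitary map of this space sends the first to the
second. It therefore suffices, given a unitary matrix $a=(a_{jl})$ and
$\epsilon,\tau>0$, to find a product $K$ with four kicks and total time less than $\tau$
such that
\begin{equation}\label{eq:goal}
\Big(\sum_j\Big\|Ke_j-\sum_la_{jl}e_l\Big\|^2\Big)^{1/2}<4\epsilon .
\end{equation}

Let $G^R$ be given by Lemma~\ref{lem:gauss}, with $t_R<\tau/3$, and set
$\widetilde G^R=a\,\overline{G^R}$. The measure $\nu$ is invariant under
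$z\mapsto a\bar z$, so the law of $\widetilde G^R$ also converges to $\nu$. In
$L^2(M,\C^N)$ we have $\|G^R\|^2=\|\widetilde G^R\|^2=N=\int|z|^2d\nu$.

Choose disjoint bounded cubes $\Gamma_1,\dots,\Gamma_n\subset\C^N$ and vectors
$c_i\in\C^N$ such that $\sigma=\sum_ic_i\one_{\Gamma_i}$ satisfies
$\int|z-\sigma(z)|^2d\nu<\epsilon^2$. The function $|z-\sigma(z)|^2-|z|^2$ is bounded
and continuous $\nu$-almost everywhere. Weak convergence then gives, for large $R$,
\begin{equation}\label{eq:step}
\|G^R-\sigma\circ G^R\|<\epsilon,\qquad
\|\widetilde G^R-\sigma\circ\widetilde G^R\|<\epsilon .
\end{equation}
The measures of $A_i=(G^R)^{-1}(\Gamma_i)$ and $B_i=(\widetilde G^R)^{-1}(\Gamma_i)$ both
tend to $\nu(\Gamma_i)>0$. We fix $R$ so large that they are positive, that
\eqref{eq:step} holds, and that
\[
\sum_i|c_i|\,\big|\mu(A_i)^{1/2}-\mu(B_i)^{1/2}\big|<\epsilon .
\]
From now on we drop the index $R$.

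The $A_i$ are pairwise disjoint, and so are the $B_i$. Lemma~\ref{lem:two} provides
$L=e^{i\varphi''}e^{-isH}e^{i\varphi'}$, with $0<s<\tau/3$, such that
\[
\sum_i|c_i|\,\big\|\mu(A_i)^{-1/2}L\one_{A_i}-\mu(B_i)^{-1/2}\one_{B_i}\big\|<\epsilon .
\]
Let $L$ act on each component. The last two inequalities give
$\|L(\sigma\circ G)-\sigma\circ\widetilde G\|<2\epsilon$, and \eqref{eq:step} yields
$\|LG-\widetilde G\|<4\epsilon$.

Finally, $H$ commutes with complex conjugation and the $e_l$ are real. Hence
$\overline{G_l}=e^{itH}e^{-i\varphi}e_l$, so that
$e^{i\varphi}e^{-itH}\widetilde G_j=\sum_la_{jl}e_l$. The operator
\[
K=e^{i\varphi}\,e^{-itH}\,e^{i\varphi''}\,e^{-isH}\,e^{i\varphi'}\,e^{-itH}\,e^{i\varphi}
\]
therefore satisfies $Ke_j-\sum_la_{jl}e_l=e^{i\varphi}e^{-itH}(LG_j-\widetilde G_j)$,
which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}
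Duhamel's formula gives
\begin{equation}\label{eq:V}
\|e^{-itH}-e^{it\Delta}\|\leq t\|V\|_{L^\infty},\qquad t\geq0,
\end{equation}
so it suffices to treat $V=0$. We show that all products with three kicks satisfy one
algebraic identity, which $U$ violates. Let $X$ be the multiplication by $e^{i\alpha}$.
For $K\in\cU$, define
\[
Y_K=K^{-1}XK,\qquad C_K=XY_KX^{-1}Y_K^{-1},\qquad C_K'=XC_KX^{-1}.
\]

\begin{lemma}\label{lem:law}
If $K=e^{i\varphi_3}e^{it_2\Delta}e^{i\varphi_2}e^{it_1\Delta}e^{i\varphi_1}$, then
$C_KC_K'=C_K'C_K$.
\end{lemma}

\begin{proof}
Let $T_bf(\alpha,q')=f(\alpha+b,q')$. The operators $e^{i\theta}T_b$, where $b\in\R$ and
$\theta$ is a measurable real function on $M$, form a group $\mathcal G$. The kicks form
an abelian normal subgroup of $\mathcal G$, which contains all commutators because
translations commute. A Fourier expansion in $\alpha$ gives
\begin{equation}\label{eq:galilei}
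e^{-it\Delta}Xe^{it\Delta}=e^{it}XT_{2t}\in\mathcal G,\qquad t\in\R .
\end{equation}
With $Q=e^{it_1\Delta}e^{i\varphi_1}$, it follows that both
\[
QXQ^{-1}=e^{it_1\Delta}Xe^{-it_1\Delta}\quad\text{and}\quad
QY_KQ^{-1}=e^{-i\varphi_2}e^{-it_2\Delta}Xe^{it_2\Delta}e^{i\varphi_2}
\]
belong to $\mathcal G$. Hence $QC_KQ^{-1}$ and $QC_K'Q^{-1}$ are kicks, and they commute.
\end{proof}

The operators $X$ and $U$ permute the $\phi_n$, and we follow their action on the
indices. The operator $Y_U$ acts as $-1\mapsto1\mapsto0\mapsto2$, and as $n\mapsto n+1$
for $n\notin\{-1,0,1\}$. Applying the factors $X^{\pm1},Y_U^{\pm1}$ one at a time, we
find
\begin{align*}
C_U&:\ 1\mapsto-1\mapsto-2\mapsto-1\mapsto0, &
C_U'&:\ 0\mapsto-1\mapsto-2\mapsto-3\mapsto-2\mapsto-1\mapsto0,\\
C_U&:\ 4\mapsto3\mapsto2\mapsto3\mapsto4, &
C_U'&:\ 1\mapsto0\mapsto1\mapsto0\mapsto2\mapsto3\mapsto4 .
\end{align*}
Thus $C_U'C_U\phi_1=\phi_0$, whereas $C_UC_U'\phi_1=\phi_4$. Only indices with
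$|n|\leq4$ are visited. This remains true inside the factors
$Y_U^{\pm1}=U^{-1}X^{\pm1}U$, since $U$ preserves this set of indices.

Let $K\in\cK_3(\tau)$ and $\delta=\max_{|n|\leq4}\|(K-U)\phi_n\|$. From
$K^{-1}-U^{-1}=K^{-1}(U-K)U^{-1}$ we also get $\|(K^{-1}-U^{-1})\phi_n\|\leq\delta$ for
$|n|\leq4$. Each of the words $C_K'C_K$ and $C_KC_K'$ contains eight factors $K^{\pm1}$.
Replacing them by $U^{\pm1}$ one at a time, starting from the right, we obtain
\[
\|C_K'C_K\phi_1-\phi_0\|\leq8\delta,\qquad\|C_KC_K'\phi_1-\phi_4\|\leq8\delta .
\]
By Lemma~\ref{lem:law}, $\sqrt2=\|\phi_0-\phi_4\|\leq16\delta$. This proves
Theorem~\ref{thm:three}.

\section{Small-time control with a bounded number of switchings}\label{sec:switch}
For $\varphi\in\mathrm{span}\{W_1,\dots,W_m\}$, the operator
$\exp(-i\delta H+i\varphi)$ is the propagator of a constant control over time $\delta$.
As $\delta\to0$, it converges strongly to $e^{i\varphi}$, because the self-adjoint
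operators $\delta H-\varphi$ converge to $-\varphi$ on the common core $H^2(M)$
\cite[Theorems VIII.21 and VIII.25(a)]{RS}. So $e^{i\varphi}\in\cP_1^{\st}$.

A free evolution is one constant piece. By Theorem~\ref{thm:four}, if every kick belongs
to $\cP_n^{\st}$, then $\cP_{4n+3}^{\st}=\cU$. We check this hypothesis with $n=5$ for
part (a) of Theorem~\ref{thm:switch}, and with $n=1$ for part (b). Note that a sequence
of kicks converges strongly as soon as the functions $e^{i\varphi}$ converge in $L^2$.

For $W\in C^\infty(M,\R)$, let $\Phi^W_s$ be the flow of $\nabla W$, and set
$\Theta_W=|\nabla W|^2-2W$. The next lemma stores a dense family of phases in
$\Theta_W$, near the minimum of $W$. Its proof follows the usual Baire scheme for
universal functions (see, e.g., \cite{GE}).

\begin{lemma}\label{lem:baire}
There exists $W\in C^\infty(M,\R)$ with the following property. For any
$\theta\in C^\infty(M,\R)$ and $\epsilon>0$, there are $a,\lambda\in\R$ such that
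\begin{equation}\label{eq:baire}
\big\|\exp\big(ia\,\Theta_W\circ\Phi^W_{-\lambda}\big)-e^{i\theta}\big\|_{L^2}<\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Fix $q_0\in M$ and let $r=\dist(\cdot,q_0)$. The functions $W$ such that $W-r^2/2$
vanishes to infinite order at $q_0$ form a closed affine subspace of $C^\infty(M,\R)$.
Let $\mathcal O$ be its open subset consisting of the Morse functions whose only local
minimum is $q_0$. It is a Baire space.

It is also nonempty. Indeed, a closed connected manifold carries a Morse function with a
single local minimum \cite[Chapter~3]{Matsumoto}, and this function can be written as
$|y|^2/2$ in a chart around its minimum, after subtracting a constant. Two embedded
closed $d$-discs in $M$ differ by a diffeomorphism of $M$, up to a reflection of the
disc \cite{Palais}. So we may assume that $y$ is a system of normal coordinates at $q_0$.

For fixed $\theta$ and $\epsilon$, the set of $W\in\mathcal O$ satisfying
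\eqref{eq:baire} for some $a,\lambda$ is open. Countably many pairs $(\theta,\epsilon)$
suffice, so we only have to show that this set is dense. By cutting off $W-r^2/2$ near
$q_0$, any element of $\mathcal O$ can be approximated by one that equals $r^2/2$ on a
ball $B=\{r<r_1\}$, with $r_1$ less than the injectivity radius. Let $W$ be of this form.

The basin of attraction of $q_0$ for $-\nabla W$ is open. It has full measure, since the
stable manifolds of the other critical points have positive codimension. Choose a
compact subset $E$ of the basin, with $q_0\notin E$ and $4\mu(M\setminus E)<\epsilon^2$.
Fix $\lambda$ so large that $E'=\Phi^W_{-\lambda}(E)\subset B\setminus\{q_0\}$. In
geodesic polar coordinates $(r,\omega)$ on $B$, define
\[
\chi(r,\omega)=\beta(r)\,r\int_{r_1/2}^r
\frac{(\theta\circ\Phi^W_\lambda)(\rho,\omega)}{2\rho^2}\,d\rho,
\]
where $\beta\in C_c^\infty((0,r_1),\R)$ equals $1$ near $r(E')$. Then
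$\chi\in C_c^\infty(B\setminus\{q_0\})$, and
$2(r\partial_r\chi-\chi)=\theta\circ\Phi_\lambda^W$ on $E'$.

For small $\delta>0$, the function $W_\delta=W+\delta\chi$ belongs to $\mathcal O$. On
$B$ we have $\nabla W=r\partial_r$ and $\Theta_W=0$, and hence
\[
\delta^{-1}\Theta_{W_\delta}=2(r\partial_r\chi-\chi)+\delta|\nabla\chi|^2 .
\]
As $\delta\to0$, the map $\Phi^{W_\delta}_{-\lambda}$ converges uniformly to
$\Phi^W_{-\lambda}$. Therefore
$\delta^{-1}\Theta_{W_\delta}\circ\Phi^{W_\delta}_{-\lambda}\to\theta$ uniformly on $E$.
So $W_\delta$ satisfies \eqref{eq:baire} with $a=1/\delta$ for all small $\delta$, which
proves density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
(a) Let $W$ be given by Lemma~\ref{lem:baire}, and let $a,\lambda\in\R$. The operator
\[
B_h=\exp\Big(-\frac{ih}2\big(H-\lambda^2h^{-2}|\nabla W|^2\big)\Big)
\]
is the propagator of a constant control over time $h/2$. We apply Lemma~\ref{lem:wkb}
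with $O=M$, $S_s=\pm\lambda W$, $F_s=\Phi^W_{\pm\lambda s}$ and
$P=-\lambda^2|\nabla W|^2$. This gives the transport limit of \cite{BP},
\[
e^{\mp i\lambda W/h}B_he^{\pm i\lambda W/h}\longrightarrow(\Phi^W_{\pm\lambda})_*
\qquad\text{strongly as }h\to0^+ .
\]
Consequently,
\[
e^{-i\lambda W/h}\,B_h\,e^{i(2\lambda W/h+a\Theta_W)}\,B_h\,e^{-i\lambda W/h}
\longrightarrow(\Phi^W_\lambda)_*\,e^{ia\Theta_W}(\Phi^W_{-\lambda})_*
=e^{ia\,\Theta_W\circ\Phi^W_{-\lambda}} .
\]
The three phases on the left lie in $\mathrm{span}\{W_1,W_2\}$, so the left-hand side
belongs to $\overline{\cP_5(2h)}$. The limit thus belongs to $\cP_5^{\st}$. This set is
closed, and by Lemma~\ref{lem:baire} it contains every kick.

(b) For smooth $\theta$ and $\epsilon>0$, consider the set of $W\in C^0(M,\R)$ such that
$\|e^{iaW}-e^{i\theta}\|_{L^2}<\epsilon$ for some $a$. It is open. To see that it is
dense, take any $W$ and $a>0$. There is a measurable $\xi:M\to[-\pi,\pi]$ with
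$e^{i(aW+\xi)}=e^{i\theta}$. If $\xi':M\to[-\pi,\pi]$ is continuous and close enough to
$\xi$ in $L^2$, then $W+\xi'/a$ belongs to the set, and it lies within $\pi/a$ of $W$. By
Baire's theorem, every kick belongs to $\cP_1^{\st}$ for $W_1$ in a dense $G_\delta$ set.
\end{proof}

\section{Example: the 2-dimensional sphere}\label{sec:sphere}
We now prove Theorem~\ref{thm:two}(b). The main point is that the positions of the
molecule at two close times almost commute, uniformly in the energy.

\begin{lemma}\label{lem:comm}
On $S^2$, let $a,b\in\{x,y,z\}$ and $b(t)=e^{-it\Delta}be^{it\Delta}$. Then
$\|[a,b(t)]\|\leq14t$ for all $t\geq0$.
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the projection on the spherical harmonics of degree $l$, on which
$-\Delta=l(l+1)$. A coordinate function changes the degree by $\pm1$. So $a=a^++a^-$,
where $a^\pm=\sum_l\Pi_{l\pm1}a\Pi_l$ has norm at most one, and similarly for $b$. We
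have
\[
b(t)\Pi_l=\big(e^{2it(l+1)}b^++e^{-2itl}b^-\big)\Pi_l .
\]
The relation $[a,b]=0$ gives $[a^+,b^+]=[a^-,b^-]=0$ and
\[
D_l:=(a^-b^+-b^+a^-)\Pi_l=(b^-a^+-a^+b^-)\Pi_l .
\]
The commutator $C(t)=[a,b(t)]$ changes the degree by $0$ or $\pm2$. Its off-diagonal
blocks are
\begin{align*}
\Pi_{l+2}C(t)\Pi_l&=\big(e^{2it(l+1)}-e^{2it(l+2)}\big)a^+b^+\Pi_l,\\
\Pi_{l-2}C(t)\Pi_l&=\big(e^{-2itl}-e^{-2it(l-1)}\big)a^-b^-\Pi_l,
\end{align*}
and they have norm at most $2t$. Its diagonal blocks are
\begin{align*}
\Pi_lC(t)\Pi_l&=\big(e^{2it(l+1)}a^-b^++e^{-2itl}a^+b^-
-e^{-2it(l+1)}b^-a^+-e^{2itl}b^+a^-\big)\Pi_l\\
&=2i\sin(2tl)D_l+R_l(t),\qquad\text{with }\|R_l(t)\|\leq4t .
\end{align*}
On smooth functions, $C'(0)=-i[a,[\Delta,b]]=2i\,g(\nabla a,\nabla b)$, which has norm at
most $2$. Dividing the diagonal block by $t$ and letting $t\to0$, we get
$4l\|D_l\|\leq6$. Hence $\|\Pi_lC(t)\Pi_l\|\leq10t$ for all $l$ and $t$. Adding the three
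bands gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(b)]
Let $M=S^2$ and $U\in\cK_2^{\st}$. By \eqref{eq:V}, $U$ is the limit in $\cU$ of
operators $K_n=e^{i\varphi_n'}e^{it_n\Delta}e^{i\varphi_n}$ with $t_n\to0$. For
$a,b\in\{x,y,z\}$,
\[
[a,K_n^{-1}bK_n]=e^{-i\varphi_n}[a,b(t_n)]e^{i\varphi_n},
\]
which tends to zero by Lemma~\ref{lem:comm}. So $[a,U^{-1}bU]=0$. The coordinates
generate the von Neumann algebra $L^\infty$, which is maximal abelian. It follows that
$U^{-1}L^\infty U\subset L^\infty$. Equality holds because the left-hand side is maximal
abelian too. Thus $U\in\cN$, and the reverse inclusion is part (a).

On $\T^d$ the same argument applies with $a,b\in\{e^{ix_1},\dots,e^{ix_d}\}$, for which
\eqref{eq:galilei} gives $\|[a,b(t)]\|\leq2t$.
\end{proof}

\section{Conclusion}
Once all phases can be controlled, the rest of small-time approximate control takes a
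bounded number of steps. Two kicks transfer any state, and four kicks approximate any
unitary operator. On $\T^d$, and in particular for the planar molecule, both the set
reachable with two kicks and the least number of kicks reaching every unitary operator
are determined.

Two questions remain open for the molecule \eqref{eq:S2}. The first is whether three
kicks suffice on $S^2$: our obstruction uses \eqref{eq:galilei}, which is specific to a
circle factor. The second is whether Theorem~\ref{thm:switch} has an analogue for the
dipolar potentials $x,y,z$. Finally, our constructions give no bound on the gradients of
the phases or on the amplitudes of the controls, so the caveat of \cite{CP} on the
physical validity of the model for large fields applies here as well.

\end{document}
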